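# Logarithmic Minimax Rates in a Lattice Model of Network Formation with Unrestricted Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately preferences can be learned from one large network in a two-parameter model of link formation. The $n$ nodes lie on a $d$-dimensional lattice, and only neighbors can link. The surplus from a link falls linearly in the degrees of its endpoints, and shocks are i.i.d. with a known, bounded, continuous, positive density. If equilibrium selection is unrestricted, the parameters can be estimated consistently, but the minimax rate is exactly $(\log n)^{-1/d}$. The reason is that parameters a small distance $\varepsilon$ apart can generate large networks that differ in only a fraction $\exp(-c\varepsilon^{-d})$ of the feasible links. When links are sparse enough, the same bound applies to the means of all bounded node statistics under the no-coordination assumption of Leung (2015), although these statistics are then exponentially α-mixing. In that case, with a known intercept, no moment inequalities in such statistics improve on the worst-case resolution of Leung's computable inequalities by more than a constant factor.

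JEL Codes: C13, C31, C57, D85

Keywords: network formation, multiple equilibria, minimax lower bounds, moment inequalities, isoperimetry

## 1 Introduction

We prove a lower bound on the accuracy with which network externalities can be estimated from a single network. Leung (2015) gives conditions under which network statistics obey a central limit theorem, and he uses these statistics to estimate moment inequalities that do not depend on how an equilibrium is chosen. His inequalities involve only small subnetworks, and they are deliberately conservative so that they can be computed. One might hope that sharper inequalities would turn the $n^{-1/2}$ precision of the moments into similar precision for the parameters, at least when the parameters are identified. We show that this fails in one of the simplest models with externalities.

In the model, a feasible link $e$ satisfies

$$G_e=1\quad\text{if and only if}\quad \theta_1-\theta_2k_e(G)+\zeta_e\ge 0. \tag{1}$$

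Here $k_e(G)$ counts the other links held by the two endpoints of $e$, and $\zeta_e$ is an i.i.d. shock with a known distribution, such as the logistic. The externality $\theta_2>0$ represents congestion, or a quadratic cost of maintaining links. In our leading case, nodes occupy a cube in $\mathbb Z^d$, and homophily confines links to nearest neighbors.

Our first result concerns all estimators. On the lattice, with unrestricted selection, the minimax risk for $\theta$ is of order $(\log n)^{-1/d}$ (Theorem 3). The lower bound holds for every pair of sufficiently close parameter values and for congestion of any fixed positive strength. By contrast, the same model can be estimated at the parametric rate from many networks of a fixed size. In the plane, accuracy $\varepsilon$ requires on the order of $\varepsilon^{-2}$ small networks, but a single network must have $\exp(c\varepsilon^{-2})$ nodes.

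Our second result concerns moment inequalities. Suppose that links on the lattice are sparse and that isolated societies do not coordinate, as Leung assumes. Node statistics are then exponentially mixing. Even so, parameters at distance $c(\log n)^{-1/d}$ can give the averages of all bounded node statistics the same means to within $1/n$ (Theorem 4). When $\theta_1$ is known, Leung's own inequalities detect a distance of $C(\log n)^{-1/d}$ using subnetworks of $O(\log n)$ nodes (Proposition 3.1).

Both results follow from a bound for bipartite graphs of feasible links with bounded degree, stated in terms of their isoperimetric profile (Theorem 1). Selection can offset a small change in $\theta$ wherever present and absent links lie near each other. It cannot act inside a region that is completely linked or completely empty. The parameter affects the probability of such a region through its volume, and selection affects it only through its boundary. The largest such regions have about $\log n$ nodes, so on the lattice their ratio of boundary to volume is at least of order $(\log n)^{-1/d}$.

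Under no coordination, our lower bound covers the means of node statistics. We do not prove it for arbitrary estimators. We also do not treat strategic complements, or the decentralized selection assumed by Leung and Moon (2026).

**Related literature.** Leung (2019), which supersedes Leung (2015), proves a law of large numbers for network moments. Menzel (2021) and Leung and Moon (2026) prove central limit theorems. These results concern the precision of moments. Bounds on parameters are derived by de Paula, Richards-Shubik and Tamer (2018) and Sheng (2020). The closest work is Gao and Li (2026), who construct confidence sets from one network that are valid in finite samples under unrestricted selection, without claiming sharpness. Theorem 3 limits every procedure with that guarantee in model (1). We know of no earlier matching minimax bounds for a pairwise-stable model of one network with unrestricted selection.

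Epstein, Kaido and Seo (2016) and Kaido and Zhang (2019) study robust inference when an incomplete model is repeated across independent experiments. Their product structure is absent from one connected game. Khan and Nekipelov (2018) find slow rates for interaction parameters in semiparametric games with an unknown error distribution. Here that distribution is known, and selection is the only nuisance parameter. Our estimator adapts the observation of Bresnahan and Reiss (1991) and Tamer (2003) that, under strategic substitutes, the two extreme outcomes have probabilities that do not depend on selection.

The lower bound borrows several ideas. We describe attainable distributions by their support function, as in Beresteanu, Molchanov and Molinari (2011). We compare two derivatives through local modifications, following Aizenman and Grimmett (1991). The random assignment of choices to two opposed players resembles the games of Peres et al. (2007). Moving a small flexible pattern through a frozen region is familiar from kinetically constrained models (Cancrini et al., 2008). Lemma B.2 is related to the alternating-path argument of Bernstein and Stein (2015).

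Section 2 states the model and the main bounds. Section 3 derives their consequences for estimation and for moment inequalities, and Section 4 concludes. Appendix A treats positions that satisfy Leung's diversity condition. Appendices B and C contain the proofs.

**Notation.** We write $\|\cdot\|$ for the supremum norm. A network $g$ is identified with its set of links, $\deg_i(g)$ is the degree of node $i$, and $g\triangle g'$ is the symmetric difference. Two links are *adjacent* if they share an endpoint. The positive constants $c$ and $C$ may change between appearances. They depend only on the objects $f$, $\Theta$ and $\Delta$ introduced below.

## 2 Distinguishing Two Parameter Values

### 2.1 Latent Index

There are $n\ge2$ nodes and a known set $E$ of feasible links. A network is a subset $g\subseteq E$, and $k_e(g)$ is the number of links of $g$ adjacent to $e$. A network is an *equilibrium* if it satisfies (1) for every $e\in E$. This is pairwise stability with transfers.

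**Assumption 1** (Shocks). *The shocks $\zeta_e$, $e\in E$, are unobserved and i.i.d. Their density $f$ is known, bounded, continuous and strictly positive on $\mathbb R$.*

**Assumption 2** (Congestion). *The parameter space $\Theta\subset\mathbb R\times(0,\infty)$ is compact and convex, with nonempty interior.*

Define the potential

$$\Phi_\theta(g)=\sum_{e\in g}(\theta_1+\zeta_e)-\theta_2\sum_i\binom{\deg_i(g)}{2}. \tag{2}$$

Adding a link changes $\Phi_\theta$ by the index in (1). Hence the maximizer of $\Phi_\theta$, which is almost surely unique, is an equilibrium.

### 2.2 Positions

**Assumption 3** (Feasible Links). *The graph of feasible links is connected and bipartite, and each feasible link is adjacent to at most $\Delta$ others.*

For $A\subseteq E$, let $\partial A$ be the set of links in $E\setminus A$ adjacent to a link in $A$. The *isoperimetric profile* is

$$\iota(m)=\min\{|\partial A|/|A| : A\subseteq E,\ 1\le |A|\le m\}.$$

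**Example 1** (Lattice). The nodes are $\{1,\dots,N\}^d$, so $n=N^d$, and $E$ consists of the nearest-neighbor pairs. Assumption 3 holds with $\Delta=4d-2$.

The edge-isoperimetric inequality of Bollobás and Leader (1991) implies that at least $|B|^{1-1/d}$ lattice links leave any nonempty node set $B$ with $|B|\le n/2$. Apply this to the set $B$ of endpoints of $A$. It satisfies $|A|/d\le|B|\le2|A|$, and every link leaving it lies in $\partial A$. Therefore

$$\iota(m)\ge m^{-1/d}/d\qquad\text{for }1\le m\le n/4. \tag{3}$$

The lattice lacks the growing gaps that Leung's diversity condition is meant to provide. He uses that condition only to obtain mixing, which we verify directly in Theorem 4. Appendix A gives a weaker, polylogarithmic bound for positions that do have such gaps.

### 2.3 Selection Mechanism

Let $\mathcal G(\zeta,\theta)$ be the set of equilibria.

**Definition 1.** A *selection mechanism* at $\theta$ is a measurable function $\lambda$ with $\lambda(\zeta,\nu)\in\mathcal G(\zeta,\theta)$ almost surely, where the signal $\nu$ is independent of $\zeta$. The set of resulting distributions of $G=\lambda(\zeta,\nu)$ is $\mathcal P(\theta)$.

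The next two definitions follow Leung (2015). They are not needed for Theorems 1–3.

**Definition 2.** The *isolated societies* are the node sets of the components of the union of all equilibria. For a node set $S$, let $\zeta_S$ and $G_S$ denote the shocks and links inside $S$. A selection mechanism is *uncoordinated* if there are functions $\lambda_S$ and signals $\nu_S$, independent of each other and of $\zeta$, such that $G_S=\lambda_S(\zeta_S,\nu_S)$ whenever $S$ is an isolated society.

**Definition 3.** A *node statistic* $\psi_i(G)$ is a function of the component of $G$ containing $i$. It may depend on the labels and positions of the nodes in that component, and on $n$. We write $\bar\psi=n^{-1}\sum_i\psi_i$.

### 2.4 Main Results

We measure the separation between two parameter values by

$$D(\theta,\theta')=\min\ \frac1n\mathbf E|G\triangle G'|.$$

The minimum is over all joint distributions in which $G$ has a distribution in $\mathcal P(\theta)$ and $G'$ has one in $\mathcal P(\theta')$. The two minimizing marginals are within $nD(\theta,\theta')$ in total variation.

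**Theorem 1.** *Under Assumptions 1–3, for every integer $m\ge1$ and all $\theta,\theta'\in\Theta$,*

$$\|\theta-\theta'\|\le c\,\iota(m)\quad\Longrightarrow\quad D(\theta,\theta')\le Ce^{-cm}.$$

On the lattice, this bound is sharp up to the constant in the exponent.

**Theorem 2.** *Consider the lattice under Assumptions 1 and 2. If $\theta,\theta'\in\Theta$ and $\varepsilon=\|\theta-\theta'\|$ satisfies $C/N\le\varepsilon\le c$, then*

$$\exp(-C\varepsilon^{-d})\le D(\theta,\theta')\le\exp(-c\varepsilon^{-d}).$$

The proof of Theorem 1 does not construct the selection mechanisms. By duality, it suffices to show that, for each Lipschitz statistic, the smallest attainable mean under $\theta$ barely exceeds the largest attainable mean under $\theta'$.

For this purpose we use short paths of links on which two local equilibria coexist. Each such path is assigned to a maximizing player with probability $s$, and to a minimizing player otherwise. We raise $s$ from zero to one while moving the parameter from $\theta$ to $\theta'$. An isoperimetric inequality shows that the derivative of the expected value in the parameter is at most $C/\iota(m)$ times its derivative in $s$. The only error comes from rare regions with more than $m$ links.

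**Remark 1** (Role of Geometry). On bipartite expanders of bounded degree, $\iota(m)$ stays bounded away from zero for $m$ proportional to $n$. Theorem 1 then gives parameter values a fixed distance apart whose distributions can be exponentially close in total variation. On such graphs no estimator is uniformly consistent under unrestricted selection.

## 3 Inference

In this section we work on the lattice. Define

$$q_0(\theta)=\mathbf P(\theta_1+\zeta_e<0),\qquad q_1(\theta)=\mathbf P(\theta_1-\Delta\theta_2+\zeta_e\ge0).$$

Under Assumptions 1 and 2, these functions are bounded away from zero on $\Theta$, and the map $\theta\mapsto(q_0,q_1)$ has a Lipschitz inverse.

A cube with $r\ge4$ nodes on each side contains $L=dr^{d-1}(r-1)$ feasible links. Its *interior links* are the $L^\circ=d(r-2)^{d-1}(r-3)$ links of the concentric cube of side $r-2$, so $L-L^\circ\le CL/r$. The cube is *full* if all $L$ links are present and *empty* if none is. Lemma B.1 shows that, under any selection mechanism,

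$$q_1^L\le\mathbf P(\text{full})\le q_1^{L^\circ},\qquad q_0^L\le\mathbf P(\text{empty})\le q_0^{L^\circ}. \tag{4}$$

### 3.1 Estimation

Suppose that we observe $T\ge1$ networks on the same lattice, with independent shocks and arbitrary selection. The case of main interest is $T=1$.

Take $r=\lfloor(\kappa\log nT)^{1/d}\rfloor$ for a small constant $\kappa$, and place $\lfloor N/r\rfloor^d$ disjoint cubes of side $r$ in each network. Let $\hat p_0$ and $\hat p_1$ be the fractions of these cubes that are empty and full. Define

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_{j=0,1}\big|\hat p_j^{1/L}-q_j(\theta)\big|. \tag{5}$$

If $r<4$, let $\hat\theta$ be any point of $\Theta$.

**Theorem 3.** *Consider the lattice under Assumptions 1 and 2, with unrestricted selection, and suppose that $\log nT\le cn$.*

*(a) For all $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le c(\log nT)^{-1/d}$, there are selection mechanisms at $\theta$ and $\theta'$ under which the distributions of the data are within $1/(nT)$ in total variation.*

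*(b) Taking the infimum over all estimators,*

$$c(\log nT)^{-1/d}\le\inf_{\tilde\theta}\ \sup_{\theta\in\Theta}\ \sup_\lambda\ \mathbf E\|\tilde\theta-\theta\|\le C(\log nT)^{-1/d}.$$

*The estimator (5) attains the upper bound.*

The mechanisms in (a) may depend on $n$ and on the pair $(\theta,\theta')$. Part (a) also applies to confidence sets. A set with 95 percent coverage under every selection mechanism must, under some mechanism, contain both $\theta$ and $\theta'$ with probability at least $0.9-1/(nT)$.

**Remark 2** (Many Small Networks). Some restriction on $T$ is necessary. Whatever the selection, the entire network is empty with probability $q_0^{|E|}$ and full with probability $\prod_e\mathbf P(\theta_1-\theta_2|\partial\{e\}|+\zeta_e\ge0)$. For fixed $N\ge3$, the two sample frequencies estimate $\theta$ at rate $T^{-1/2}$. Theorem 3 shows that the logarithmic rate persists until the number of networks is exponential in their size.

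### 3.2 Moment Inequalities

The mechanisms in Theorem 3 may coordinate distant parts of the network. Ruling this out does not help procedures based on the means of node statistics.

**Theorem 4.** *Consider the lattice under Assumptions 1 and 2, and suppose that $(2d-1)\,\mathbf P(\theta_1+\zeta_e\ge0)<1$ for all $\theta\in\Theta$.*

*(a) Under any uncoordinated mechanism, the α-mixing coefficient between the node statistics of two node sets $B,B'$ at distance $r$ is at most $C(|B|+|B'|)e^{-cr}$.*

*(b) Let $\theta,\theta'\in\Theta$, and suppose that $\varepsilon=\|\theta-\theta'\|$ satisfies $C/N\le\varepsilon\le c$. There are uncoordinated mechanisms $\lambda$ at $\theta$ and $\lambda'$ at $\theta'$ such that*

$$\big|\mathbf E_{\theta,\lambda}\bar\psi-\mathbf E_{\theta',\lambda'}\bar\psi\big|\le\exp(-c\varepsilon^{-d})$$

*simultaneously for all node statistics with $|\psi_i|\le1$.*

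Part (a) gives the conclusion of Leung's Theorem 1. For part (b), take any bound on $\mathbf E\bar\psi$ that is valid at $\theta'$ for all uncoordinated mechanisms, including the sharp bound. Data generated by $(\theta,\lambda)$ violate it by at most $\exp(-c\varepsilon^{-d})$. When $\varepsilon$ is a small multiple of $(\log n)^{-1/d}$, the violation is below $1/n$.

We next compare this with the inequalities that define Leung's computable identified set (his Definition 5). For each connected subnetwork, they include an upper and a lower bound on its probability. The upper bound is the probability that it is stable for some configuration of the outside links. The lower bound is the probability that it is the only stable subnetwork for every such configuration. We apply these to the full cube, using as the instrument the indicator that the observed positions form a cube.

**Proposition 3.1.** *Consider the lattice under Assumptions 1 and 2. Let $\theta,\theta'\in\Theta$ satisfy $|(\theta_1-\Delta\theta_2)-(\theta_1'-\Delta\theta_2')|\ge\varepsilon$, where $C/N\le\varepsilon\le1$. Then one of Leung's inequalities for $\theta'$, on subnetworks with at most $C\varepsilon^{-d}$ nodes, is violated by at least $\exp(-C\varepsilon^{-d})$ under every selection mechanism at $\theta$.*

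Suppose that $\theta_1$ is known. Leung's inequalities are then violated by at least $n^{-1/4}$ once $|\theta_2-\theta_2'|\ge C(\log n)^{-1/d}$. In the setting of Theorem 4, their conservativeness therefore costs at most a constant factor in worst-case resolution.

## 4 Conclusion

In a lattice model with congestion and unrestricted selection, one large network determines the parameters, but only at the rate $(\log n)^{-1/d}$. When links are sparse, no coordination makes node statistics weakly dependent, yet their means obey the same limit. Sharper inequalities in these means cannot remove it.

Faster rates must therefore use restrictions on selection in some other way. Under no coordination, one possibility is to use the joint distribution of distinct components. Whether this improves the minimax rate is open.

## A Appendix: Diverse Positions

Let $N$ be a power of two, and let $v_2(k)$ be the exponent of 2 in $k$. Define $x_1=0$ and $x_{k+1}=x_k+1+6d\,v_2(k)$. Give node $i\in\{1,\dots,N\}^d$ the position $\rho_i=(x_{i_1},\dots,x_{i_d})$.

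Partition the nodes into dyadic cubes of side $2^{j_n}$, called *blocks*, where $j_n$ is the least integer with $2^{dj_n}\ge K_0\log n$. A link is feasible if it joins lattice neighbors in the same block. For a feasible link $e=\{i,j\}$, subtract $\|\rho_i-\rho_j\|-1$ from the index in (1). Other pairs have index $-1$.

**Proposition A.1.** *Suppose that shocks are i.i.d. standard logistic, Assumption 2 holds, and $K_0$ is a sufficiently large constant. This model satisfies Assumptions 1–6 of Leung (2015), with a tail function and an unbounded diversity function that do not depend on $n$. For large $n$ and all $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le(\log n)^{-C}$:*

*(a) some selection mechanisms at $\theta$ and $\theta'$ give distributions within $1/n$ in total variation;*

*(b) some uncoordinated mechanisms at $\theta$ and $\theta'$ give values of $\mathbf E\bar\psi$ within $2/n$, for all node statistics with $|\psi_i|\le1$.*

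The proof is at the end of Appendix C.

## B Appendix: Additional Results

### B.1 Full and Empty Cubes

**Lemma B.1.** *Consider the lattice under Assumptions 1 and 2.*

*(a) In any equilibrium, a cube is full if $\theta_1-\Delta\theta_2+\zeta_e\ge0$ for all its links, and only if this holds for all its interior links. It is empty if $\theta_1+\zeta_e<0$ for all its links, and only if this holds for all its interior links.*

*(b) Fix $c_0>0$ and $j\in\{0,1\}$. Suppose that $q_j(\theta)-q_j(\theta')\ge c_0\varepsilon$ with $0<\varepsilon\le1$. For $r=\lceil C/\varepsilon\rceil$, with constants that also depend on $c_0$,*

$$q_j(\theta)^L-q_j(\theta')^{L^\circ}\ge\exp(-C\varepsilon^{-d}).$$

**Proof.** We always have $0\le k_e\le\Delta$. An interior link has $k_e=\Delta$ in a full cube and $k_e=0$ in an empty one. This proves (a).

For (b), write $q=q_j(\theta)$ and $q'=q_j(\theta')$. Then $(q')^{L^\circ}\le q^L\exp(-c_0\varepsilon L+CL/r)$. Since $L\ge r-1$, this is at most $q^L/2$ when $r\varepsilon$ is large enough. Finally, $L\le C\varepsilon^{-d}$. ∎

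### B.2 Removing Coordination

The next two lemmas hold for any set of feasible links, any $\theta_2>0$, and any independent shocks with densities. For $U\subseteq E$, a *$U$-equilibrium* is a network $g\subseteq U$ that satisfies (1) for every $e\in U$.

**Lemma B.2.** *Almost surely, if $U$ contains every equilibrium, then every $U$-equilibrium is an equilibrium.*

**Proof.** Let $w_e=(\theta_1+\zeta_e)/\theta_2$, which almost surely is not an integer. Let $s_e(g)$ be the sum of the degrees of the endpoints of $e$. A present link satisfies (1) when $w_e>s_e(g)-2$, and an absent link does when $w_e<s_e(g)$.

We first prove a claim for arbitrary $U$: if $g$ is a $U$-equilibrium and $e^*\notin U$ has $w_{e^*}>s_{e^*}(g)$, then some $(U\cup\{e^*\})$-equilibrium contains $e^*$. Call $z\subseteq U\cup\{e^*\}$ *admissible* if

- $e^*\in z$ and $\sum_i|\deg_i(z)-\deg_i(g)|\le2$;
- $w_e>s_e(g)-2$ for all $e\in z$;
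- $w_e<s_e(g)$ for all $e\in U\setminus z$.

The network $g\cup\{e^*\}$ is admissible. Let $z$ maximize $\Phi_\theta$ among admissible networks.

Suppose that $e\in z$ violates (1). Then $s_e(g)-2<w_e<s_e(z)-2\le s_e(g)$. Hence $e\ne e^*$, and some endpoint of $e$ has a larger degree in $z$ than in $g$. Deleting $e$ reduces the degree discrepancy at that endpoint by one and raises the other by at most one. It therefore preserves admissibility and raises the potential, a contradiction.

Suppose that $e\in U\setminus z$ violates (1). Then $s_e(g)-2\le s_e(z)<w_e<s_e(g)$. Some endpoint has a smaller degree in $z$ than in $g$, and adding $e$ gives the same contradiction. This proves the claim.

Now let $U$ contain every equilibrium, and suppose that some $U$-equilibrium is not an equilibrium. Apply the claim repeatedly, enlarging the link set until no outside link violates (1). The result is an equilibrium containing the last link added. That link is not in $U$, a contradiction. ∎

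**Lemma B.3.** *For every selection mechanism, there is an uncoordinated mechanism at the same parameter under which each node statistic $\psi_i$ has the same distribution.*

**Proof.** Let $G$ be generated by the given mechanism. For each node set $S$, let $\lambda_S(\zeta_S,\nu_S)$ be drawn from the conditional distribution of $G_S$, given $\zeta_S$ and the event that $S$ is an isolated society. Use independent signals $\nu_S$.

When $S$ is a society, no link of $G$ leaves $S$. The draw is therefore almost surely an equilibrium of the game on $S$ alone. Let $U$ be the set of feasible links that lie inside a society. The union of the draws over the societies is a $U$-equilibrium, and so it is an equilibrium by Lemma B.2.

By construction, the society $S$ of node $i$ and the subnetwork on $S$ have the same joint distribution as before. These determine the component of $i$. ∎

## C Appendix: Proofs of Main Results

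In Sections C.1–C.3, Assumptions 1–3 hold. Fix $m\ge1$ and $\theta\ne\theta'$ with $\varepsilon=\|\theta-\theta'\|\le c\,\iota(m)$. Since $\iota\le\Delta$, we may take $\varepsilon$ to be small. Let $\theta^t=\theta+t(\theta'-\theta)$ for $t\in[0,1]$. Fix a function $\varphi$ of networks with

$$\varphi(\varnothing)=0,\qquad|\varphi(g)-\varphi(g')|\le|g\triangle g'|. \tag{6}$$

### C.1 An Auxiliary Game

Let $B_0=1+\max_{\vartheta\in\Theta}(|\vartheta_1|+\Delta\vartheta_2)$. Define the intervals $I_+=(B_0,\infty)$, $I_-=(-\infty,-B_0)$ and

$$I_k=\{x:\theta_2(k+\tfrac13)<\theta_1+x<\theta_2(k+\tfrac23)\},\qquad k=0,\dots,\Delta-1.$$

They are disjoint, and each has probability at least some constant $p>0$. For small $\varepsilon$,

$$\theta_2^tk<\theta_1^t+x<\theta_2^t(k+1)\qquad\text{for all }x\in I_k,\ t\in[0,1]. \tag{7}$$

A link is *pinned on* if its shock is in $I_+$ and *pinned off* if its shock is in $I_-$. A pinned link takes its pinned value in every equilibrium at every parameter in $\Theta$.

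A *short path* is the link set $P$ of a path with two or three links and distinct nodes. Its two *states* are the alternating patterns: $10$ and $01$, or $101$ and $010$. Give each short path a fair coin $a_P\in\{0,1\}$ and an owner $\sigma_P$. The owner is Max with probability $s$ and Min otherwise. All these variables are independent of each other and of $\zeta$. We call $\omega=(\zeta,a,\sigma)$ the *environment*.

A short path $P$ is a *switch* if

- $a_P=1$ and every link in $\partial P$ is pinned;
- each $e\in P$ has $\zeta_e\in I_k$, where $k$ is the number of links in $\partial P$ that are adjacent to $e$ and pinned on.

Let $\Gamma$ be the set of switches, which does not depend on $t$. Each switch is a whole connected component of the unpinned links, so distinct switches are disjoint and nonadjacent.

By (7), the equilibrium condition for a link of a switch is that it be present exactly when no adjacent link of the switch is present. The solutions are the two states. Thus every equilibrium puts each switch in one of its states, and changing these states gives another equilibrium.

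For a network $z$ and a set $\Gamma'$ of disjoint short paths, consider the following game. First Max chooses the states of the paths in $\Gamma'$ that she owns. Then Min chooses the states of the others. All remaining links are as in $z$, and the payoff is $\varphi$. Write $v(z,\Gamma')$ for the max-min value.

For $P\in\Gamma'$, let $\delta_P(z,\Gamma')$ be the value when Max owns $P$ minus the value when Min owns it. Freezing $P$ in either state gives a value between these two. Hence

$$|v(z,\Gamma')-v(z,\Gamma'\setminus\{P\})|\le\delta_P(z,\Gamma')\quad\text{if }z\text{ puts }P\text{ in one of its states}. \tag{8}$$

Let $g^*$ be the maximizer of $\Phi=\Phi_{\theta^t}$. Define

$$Y=v(g^*,\Gamma),\qquad\Psi(t,s)=\mathbf EY.$$

Let $\delta_P(\omega)=\delta_P(g^*,\Gamma)$ if $P\in\Gamma$, and $\delta_P(\omega)=0$ otherwise. The function $\Psi$ is a polynomial in $s$. Differentiating the product distribution of the owners gives

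$$J(t,s):=\partial_s\Psi(t,s)=\sum_P\mathbf E\delta_P(\omega)\ge0. \tag{9}$$

Since $Y$ is the value of $\varphi$ at some equilibrium,

$$\mathbf E\min_{g\in\mathcal G(\zeta,\theta)}\varphi(g)\le\Psi(0,0),\qquad\Psi(1,1)\le\mathbf E\max_{g\in\mathcal G(\zeta,\theta')}\varphi(g). \tag{10}$$

### C.2 Local Modifications

Choose a constant integer $b\ge\Delta+2$ such that

$$2(1-p)^b\le e^{-2}/K,\qquad\text{where }K=\Delta(\Delta+1)b. \tag{11}$$

We may assume $|E|\ge b$. Otherwise $\iota(m)>0$ forces $m<b$, and Theorem 1 is trivial.

Partition $E$ into connected sets, called *cells*, each with between $b$ and $(\Delta+1)b$ links. To do so, root a spanning tree of the adjacency graph of links. Repeatedly remove a minimal descendant subtree with at least $b$ elements, which has at most $\Delta b$ elements. Merge any remainder with an adjacent piece.

Two cells are adjacent if they contain adjacent links. Each cell is adjacent to at most $K$ others. Each cell also contains a three-link path, because a connected bipartite graph without one is a star and so has at most $\Delta+1$ links.

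A link is *near* a cell $Q$ if it can be reached from $Q$ in at most $(\Delta+1)b+2$ steps between adjacent links. A short path is near $Q$ if one of its links is.

A *surgery near $Q$* replaces the shocks of specified links near $Q$ by fresh draws, each conditioned to lie in a specified interval among $I_\pm$ and the $I_k$. It also sets the coins of specified short paths near $Q$ to specified values. It does not change owners. The fresh draws are sampled once for each link and interval, independently of $\omega$.

There are at most $C$ surgeries near $Q$. For each surgery $\mathsf S$, the distribution of $\mathsf S\omega$ has density at most $Cp^{-C}$ with respect to that of $\omega$. Thus, for every function $F\ge0$ and uniformly in $s$,

$$\mathbf E\max_{\mathsf S\text{ near }Q}F(\mathsf S\omega)\le Cp^{-C}\,\mathbf EF(\omega). \tag{12}$$

We absorb $p^{-C}$ into the constants, except in the proof of Proposition A.1.

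For $R\subseteq E$, call $z$ *$R$-optimal* if it gives every pinned link its pinned value and uniquely maximizes $\Phi$ among the networks that agree with it on $R$. In particular, $g^*$ is $\varnothing$-optimal.

**Lemma C.1.** *Let $z$ be $R$-optimal, and let $z'$ agree with $z$ outside $X\subseteq E$. Put $Z=R\cup X\cup\partial X$, and suppose that all links in $Z\cup\partial Z$ are near $Q$. Let $\Gamma'\subseteq\Gamma$ consist of switches disjoint from $Z$, and suppose that every member of $\Gamma\setminus\Gamma'$ is near $Q$.*

*(a) Some surgery near $Q$ that redraws every shock in $Z$ produces the maximizer $z'$ and the switch set $\Gamma'$.*

*(b) If $z'$ puts a short path $P\subseteq X$ in one of its states, some surgery near $Q$ produces the switch set $\Gamma'\cup\{P\}$ and a maximizer that agrees with $z'$ outside $P$.*

**Proof.** Only adjacent links interact in (2). Changing links in $X$ therefore changes $\Phi$ by an amount that does not depend on the links outside $Z$. It follows that $z'$ uniquely maximizes $\Phi$ among the networks that agree with $z'$ on $Z$. Pin every link in $Z$ at its value in $z'$. The new maximizer is $z'$.

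Set to zero the coin of every short path near $Q$ that is not in $\Gamma'$. A short path that is not near $Q$ keeps its status, since neither it nor its boundary meets $Z$. A member of $\Gamma'$ keeps its shocks. Its boundary avoids $X$, so each of its boundary links is either untouched or pinned again at the same value. This proves (a).

For (b), proceed in the same way, but set $a_P=1$ and draw the shocks on $P$ from the intervals that make $P$ a switch. The state of $P$ does not affect the maximizer outside $P$, because $\partial P$ is pinned. ∎

**Lemma C.2.** *Let $X$ be a connected set of links containing a three-link path. Any nonconstant pattern in $\{0,1\}^X$ can be turned into any other by a sequence of moves, each of which changes a short path in $X$ from one state to the other.*

**Proof.** Moves on two-link paths exchange the values of adjacent links. Since $X$ is connected, they connect all patterns with the same number $j$ of present links. If $1\le j\le|X|-2$, one such pattern equals $010$ on a given three-link path. Changing it to $101$ gives a pattern with $j+1$ present links. All moves are reversible. ∎

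For $X\subseteq E$, let $\Gamma_X$ be the set of switches disjoint from $X\cup\partial X$. Fix a nonconstant pattern on each cell $Q$, and write $z^Q$ for the network $z$ with that pattern inserted on $Q$. Define

$$Y_Q=v\big((g^*)^Q,\Gamma_Q\big),\qquad u_Q=|Y-Y_Q|.$$

By (6), changing one link changes a value by at most one, and freezing one switch changes it by at most three. Hence $u_Q\le C$.

**Lemma C.3.** *For all $t,s\in[0,1]$,*

$$\sum_Q\mathbf Eu_Q\le C\,J(t,s)/\iota(m)+Cne^{-cm}.$$

**Proof.** Let $M_Q$ be the maximum of $\delta_P(\mathsf S\omega)$ over surgeries $\mathsf S$ and short paths $P$ near $Q$. Each short path is near at most $C$ cells. By (9) and (12),

$$\sum_Q\mathbf EM_Q\le CJ(t,s). \tag{13}$$

*Step 1: local comparisons.* Let $Q'$ be any cell adjacent to $Q$, and let $X\subseteq X'$ be among the sets $\varnothing$, $Q$, $Q'$ and $Q\cup Q'$. We claim that, for networks $z,z'$ that agree with $g^*$ outside $X$,

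$$|v(z,\Gamma_X)-v(z,\Gamma_{X'})|\le CM_Q, \tag{14}$$

$$|v(z,\Gamma_X)-v(z',\Gamma_X)|\le CM_Q\quad\text{if both are nonconstant on }X. \tag{15}$$

For (14), remove the at most $C$ members of $\Gamma_X\setminus\Gamma_{X'}$ one at a time. Each is disjoint from $X$, so $z$ puts it in one of its states. Apply Lemma C.1(a) to $g^*$ with $R=\varnothing$. It shows that $z$ and each intermediate switch set are produced by a surgery near $Q$. By (8), each removal changes the value by at most $M_Q$.

For (15), Lemma C.2 connects $z$ to $z'$ in at most $2^{|X|}\le C$ moves. It therefore suffices to treat one move, on a short path $P\subseteq X$. By (8), both values are then within $\delta_P(z,\Gamma_X\cup\{P\})$ of $v(z,\Gamma_X\cup\{P\})$. By Lemma C.1(b), this $\delta_P$ is at most $M_Q$.

*Step 2: variation of $u$.* Call a cell *good* if it contains both a link pinned on and a link pinned off, and *bad* otherwise. On a good cell, $g^*$ is nonconstant. Apply (14) with $(X,X')=(\varnothing,Q)$, and then (15) with $X=Q$. This gives

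$$u_Q\le CM_Q\quad\text{if }Q\text{ is good}. \tag{16}$$

Now let $Q$ and $Q'$ be adjacent. By (14), replacing the switch sets in $Y_Q$ and $Y_{Q'}$ by $\Gamma_{Q\cup Q'}$ changes them by at most $CM_Q$. Both $(g^*)^Q$ and $(g^*)^{Q'}$ are nonconstant on $Q\cup Q'$. Hence (15) gives

$$|u_Q-u_{Q'}|\le|Y_Q-Y_{Q'}|\le CM_Q. \tag{17}$$

*Step 3: large clusters.* A *cluster* is a connected component of bad cells. It is *small* if it has at most $m$ links and *large* otherwise. Cells are bad independently, each with probability at most $e^{-2}/K$ by (11).

In a graph of maximum degree $K$, a given vertex belongs to at most $(eK)^j$ connected sets of size $j$. A given cell therefore lies in a cluster of at least $j$ cells with probability at most $e^{-j}$. A large cluster has more than $m/((\Delta+1)b)$ cells. Since $u_Q\le C$, large clusters contribute at most $Cne^{-cm}$ to $\sum_Q\mathbf Eu_Q$.

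*Step 4: small clusters.* Let $\tilde u_Q=u_Q$ if $Q$ lies in a small cluster, and $\tilde u_Q=0$ otherwise. If $A$ is the union of $j$ cells of one small cluster, then $|\partial A|\ge\iota(m)bj$. Hence at least $\iota(m)j/(\Delta+1)$ pairs of adjacent cells have exactly one member in $A$.

Distinct clusters are nonadjacent, so the same bound holds for any $j$ cells that lie in small clusters. Apply it to the sets $\{Q:\tilde u_Q>x\}$ and integrate over $x>0$:

$$\sum_Q\tilde u_Q\le\frac{\Delta+1}{\iota(m)}\sum_{\{Q,Q'\}\text{ adjacent}}|\tilde u_Q-\tilde u_{Q'}|.$$

A nonzero term on the right involves either two cells of one small cluster, or a cell of a small cluster and a good cell. By (16) and (17), it is at most $C(M_Q+M_{Q'})$. Taking expectations and using (13) completes the proof. ∎

### C.3 Changing the Parameter

Below, the constant in $O(h^2)$ may depend on the graph, but not on $t$ or $s$.

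**Lemma C.4.** *For $0\le t<t+h\le1$ and $s\in[0,1]$,*

$$|\Psi(t+h,s)-\Psi(t,s)|\le C\varepsilon h\sum_Q\mathbf Eu_Q+O(h^2),$$

*where $\mathbf Eu_Q$ is evaluated at $(t,s)$.*

**Proof.** Let $g$ and $g'$ be the maximizers at $\theta^t$ and $\theta^{t+h}$. The left side is at most $\mathbf E|v(g',\Gamma)-v(g,\Gamma)|$. The two potentials differ uniformly by at most $Cnh$, so

$$0\le\Phi(g)-\Phi(g')\le\eta:=Cnh.$$

Call the environment *exceptional* if there are networks $z_1,\dots,z_4$ such that the vectors $z_1-z_2$ and $z_3-z_4$ are linearly independent, and both $|\Phi(z_1)-\Phi(z_2)|$ and $|\Phi(z_3)-\Phi(z_4)|$ are at most $\eta$. Two linearly independent linear forms in $\zeta$ have a bounded joint density. Exceptional environments therefore have probability $O(h^2)$. From now on, suppose that the environment is not exceptional and that $g\ne g'$.

*Step 1: prices.* Consider the linear program

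$$\max\ \sum_e(\theta_1^t+\zeta_e)z_e-\theta_2^t\sum_i\sum_{k=0}^{\Delta}kx_{ik}\quad\text{subject to}\quad\sum_{e\ni i}z_e=\sum_kx_{ik}\ \text{ for all }i,$$

with all variables in $[0,1]$. Its constraint matrix is totally unimodular because the graph is bipartite. It therefore has an integer solution, and so $z=g$ with $x_{ik}=\mathbf 1\{k<\deg_i(g)\}$ is optimal.

Let $\pi_i$ be optimal multipliers for the equality constraints. The Lagrangian is separable, and this solution maximizes it in each variable. Hence, for every network $z$,

$$\Phi(g)-\Phi(z)=\sum_{e=\{i,j\}}(\theta_1^t+\zeta_e-\pi_i-\pi_j)(g_e-z_e)+\sum_i\chi_i(\deg_i(z)), \tag{18}$$

and every term on the right is nonnegative. Here

$$\chi_i(k)=\theta_2^t\binom k2-\theta_2^t\binom{\deg_i(g)}2-\pi_i\,(k-\deg_i(g))$$

is convex and vanishes at $\deg_i(g)$.

*Step 2: the maximizers differ along one path.* The degree vectors of $g$ and $g'$ differ. Otherwise their difference in potential would not depend on the parameter.

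Call the two sides of the bipartition even and odd. Direct the links of $g'\setminus g$ from even to odd, and those of $g\setminus g'$ from odd to even. Some node has positive net outflow. From it, there is a directed path through distinct nodes to a node with negative net outflow. Denote its nodes by $i_0,\dots,i_\ell$ and its links by $e_1,\dots,e_\ell$.

Let $g^j$ be obtained from $g$ by flipping $e_1,\dots,e_j$. Additions and deletions alternate along the path, so $g^j$ has the same degrees as $g$ except at $i_0$ and $i_j$. For $j\ge1$, the degree at $i_0$ has moved one step toward its value in $g'$. The same is true at $i_\ell$ when $j=\ell$.

Each term of (18) for $g^j$ is therefore at most the corresponding term for $g'$, except possibly the term at $i_j$ when $j<\ell$. Thus

$$\Phi(g)-\Phi(g^j)\le\eta+\chi_{i_j}(\deg_{i_j}(g^j)),\qquad\Phi(g)-\Phi(g^\ell)\le\eta. \tag{19}$$

If $g^\ell\ne g'$, the nonzero vectors $g-g^\ell$ and $g-g'$ have different supports, and the environment is exceptional. So $g^\ell=g'$.

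Consequently, $g$ and $g'$ differ by at most one in their number of links, and their degrees differ at only two nodes. Their difference in potential changes by at most $C\varepsilon h$ between $t$ and $t+h$. It also changes sign, so

$$\Phi(g)-\Phi(g')\le C\varepsilon h. \tag{20}$$

*Step 3: the intermediate networks.* Fix $e=e_j$, and let $R=\{e\}\cup\partial\{e\}$. We claim that $g^k$ is $R$-optimal for $k\in\{j-1,j\}$. It respects the pinned values because $g$ and $g'$ do.

Let $z\ne g^k$ agree with $g^k$ on $R$. It has the same degree at $i_k$, so (18) and (19) give $\Phi(z)\le\Phi(g^k)+\eta$. The vector $z-g^k$ vanishes at $e$, while $g-g'$ does not, so the two are linearly independent. If $\Phi(z)\ge\Phi(g^k)$, the environment would be exceptional. This proves the claim.

*Step 4: the effect of one flip.* Let $Q$ be the cell containing $e$. Let $U_e$ be the maximum of $u_Q(\mathsf S\omega)$ over the surgeries near $Q$ that redraw $\zeta_e$. We claim that

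$$|v(g^j,\Gamma)-v(g^{j-1},\Gamma)|\le2U_e. \tag{21}$$

If $e$ belongs to a switch, the left side is zero. Otherwise no switch meets $R$, because $e$ is unpinned and so cannot lie in the boundary of a switch.

Lemma C.1(a) with $X=\varnothing$ then gives two surgeries that redraw $\zeta_e$, retain the switch set $\Gamma$, and produce the maximizers $g^{j-1}$ and $g^j$. These networks agree outside $Q$, so $Y_Q$ is the same in the two new environments. The triangle inequality gives (21).

*Step 5: summation.* For any link $e$, write

$$\max_{z:z_e=1}\Phi(z)-\max_{z:z_e=0}\Phi(z)=\zeta_e-\zeta_e^*,$$

where $\zeta_e^*$ is a function of the other shocks. If $e\in g\triangle g'$, then (20) implies $|\zeta_e-\zeta_e^*|\le C\varepsilon h$. Summing (21) along the path gives

$$|v(g',\Gamma)-v(g,\Gamma)|\le2\sum_{e\in E}U_e\mathbf 1\{|\zeta_e-\zeta_e^*|\le C\varepsilon h\}.$$

The pair $(U_e,\zeta_e^*)$ is independent of $\zeta_e$, whose density is bounded. The expectation of the right side is therefore at most $C\varepsilon h\sum_e\mathbf EU_e$. By (12), this is at most $C\varepsilon h\sum_Q\mathbf Eu_Q$. ∎

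### C.4 Proofs of the Theorems

**Proof of Theorem 1.** The degree and coefficients of the polynomial $\Psi(t,\cdot)$ are bounded in terms of the graph alone. Lemmas C.3 and C.4 therefore give

$$\Psi(t+h,t+h)-\Psi(t,t)\ge h\Big(1-\frac{C\varepsilon}{\iota(m)}\Big)J(t,t)-C\varepsilon hne^{-cm}-O(h^2).$$

The first term is nonnegative when $\varepsilon\le c\,\iota(m)$. Take $1/h$ to be an integer, sum over $t=0,h,\dots,1-h$, and let $h\to0$. Together with (10), this yields

$$\mathbf E\min_{g\in\mathcal G(\zeta,\theta)}\varphi(g)-\mathbf E\max_{g\in\mathcal G(\zeta,\theta')}\varphi(g)\le Cne^{-cm} \tag{22}$$

for every $\varphi$ satisfying (6).

The set $\mathcal P(\theta)$ consists of the mixtures $\sum_{\mathcal A}\mathbf P(\mathcal G(\zeta,\theta)=\mathcal A)\mu_{\mathcal A}$, where each $\mu_{\mathcal A}$ is an arbitrary distribution on the set of networks $\mathcal A$. It is thus compact and convex. The left side of (22) is the minimum of $\int\varphi\,d\mu-\int\varphi\,d\mu'$ over $(\mu,\mu')\in\mathcal P(\theta)\times\mathcal P(\theta')$.

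The functions satisfying (6) also form a compact convex set. By the minimax theorem, a single pair $(\mu,\mu')$ makes this difference at most $Cne^{-cm}$ for all of them. By Kantorovich–Rubinstein duality, that pair has a coupling with $\mathbf E|G\triangle G'|\le Cne^{-cm}$. ∎

**Proof of Theorem 2.** For the upper bound, let $m=\lfloor(c_1/\varepsilon)^d\rfloor$ for a small constant $c_1$. The restrictions on $\varepsilon$ ensure that $m$ is large and at most $n/4$. By (3), Theorem 1 applies, and its prefactor can be absorbed into the exponent.

For the lower bound, $|q_j(\theta)-q_j(\theta')|\ge c\varepsilon$ for some $j\in\{0,1\}$. Choose $r$ as in Lemma B.1(b), so that $r\le N$, and fix $\lfloor N/r\rfloor^d\ge n/(2r)^d$ disjoint cubes. Count the empty cubes if $j=0$ and the full cubes if $j=1$.

One link changes this count by at most one. By (4) and Lemma B.1(b), its expectations under any mechanisms at $\theta$ and $\theta'$ differ by at least $n(2r)^{-d}\exp(-C\varepsilon^{-d})$. This is a lower bound on $nD(\theta,\theta')$. ∎

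**Proof of Theorem 3.** Take $m=\lceil C_1\log nT\rceil$ with $C_1$ large. The hypothesis ensures $m\le n/4$. By (3) and Theorem 1, $D(\theta,\theta')\le(nT)^{-2}$ whenever $\|\theta-\theta'\|\le c(\log nT)^{-1/d}$. Use the minimizing mechanisms independently in the $T$ networks. The total variation distance is then at most $nTD(\theta,\theta')\le1/(nT)$, which proves (a).

Choose two points of $\Theta$ at distance $c(\log nT)^{-1/d}$. Under the mechanisms in (a), the two risks of any estimator sum to at least $\|\theta-\theta'\|(1-1/(nT))$. This proves the lower bound in (b).

For the upper bound, we may assume $r\ge4$, since $\Theta$ is bounded. Choose $\kappa$ small enough that $r\le N$ and $q_j^L\ge(nT)^{-1/4}$ throughout $\Theta$. There are at least $nT/(2r)^d$ cubes.

By Lemma B.1(a), in every realization $\hat p_j$ lies between two binomial proportions that depend only on the shocks. Their success probabilities are $q_j^L$ and $q_j^{L^\circ}$. Chebyshev's inequality gives

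$$\tfrac12q_j^L\le\hat p_j\le2q_j^{L^\circ}\qquad(j=0,1)$$

with probability at least $1-C(nT)^{-1/2}$. On this event, $|\hat p_j^{1/L}-q_j|\le C/r$, and hence $\|\hat\theta-\theta\|\le C/r$. The complementary event contributes at most $C(nT)^{-1/2}$ to the risk. ∎

**Proof of Theorem 4.** Let $H=\{e:\theta_1+\zeta_e\ge0\}$, and let $H_i$ be the node set of the component of $i$ in $H$. Every equilibrium is contained in $H$. After the first generation, the exploration of $H_i$ is dominated by a branching process with bounded offspring and mean less than one. Thus $\mathbf P(|H_i|>k)\le Ce^{-ck}$, uniformly on $\Theta$.

For (a), note that the equilibrium set is a product over the components of $H$. Under an uncoordinated mechanism, $\psi_i$ is therefore determined by the shocks of the links touching $H_i$ and by the signals $\nu_S$ with $S\subseteq H_i$.

Outside an event of probability $C|B|e^{-cr}$, the statistics of $B$ thus coincide with functions of the shocks and signals located within distance $r/3$ of $B$. The same holds for $B'$. The two collections of shocks and signals are independent, which proves (a).

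For (b), take the coupling $(G,G')$ that attains $D(\theta,\theta')$. The component of $i$ is the same in both networks unless a link of $G\triangle G'$ touches its component in $G$. For any $k$, the number of affected nodes is at most $2k|G\triangle G'|+|\{i:|H_i|>k\}|$. Hence

$$|\mathbf E\bar\psi(G)-\mathbf E\bar\psi(G')|\le4kD(\theta,\theta')+Ce^{-ck}.$$

Take $k=\lceil\varepsilon^{-d}\rceil$ and apply Theorem 2. Lemma B.3 then replaces both mechanisms by uncoordinated ones without changing any of these means. ∎

**Proof of Proposition 3.1.** The argument for Lemma B.1(a) applies for every configuration of the links outside a cube. Leung's lower bound on the probability of a full cube is therefore at least $q_1(\theta')^L$, and his upper bound is at most $q_1(\theta')^{L^\circ}$.

The hypothesis gives $|q_1(\theta)-q_1(\theta')|\ge c\varepsilon$. Choose $r\le N/2$ as in Lemma B.1(b). By (4), the same one of the two bounds is violated by at least $\exp(-C\varepsilon^{-d})$ on every cube of side $r$. Leung's moment sums over the $(N-r+1)^d\ge2^{-d}n$ such cubes and divides by $n$. ∎

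**Proof of Proposition A.1.** Leung's Assumptions 1, 2, 3 and 5 are immediate, with $k_e$ and the feasibility indicator as the bounded endogenous factors. His Assumption 4 holds with $\mathcal C_\zeta(r)=(-\infty,r/2]$ and $\tau(r)=e^{-r/2}$.

A dyadic cube of side $2^j$ has diameter less than $(1+6d)2^j$, and it is at distance at least $1+6dj$ from all other nodes. For $r\ge1+6d$, take $j=\lfloor\log_2(r/(1+6d))\rfloor$ and $\gamma(r)=1+6dj$. For smaller $r$, use singletons and $\gamma(r)=r/(1+6d)$. Then $\tau(\gamma(r))\le Cr^{-3d/\log2}$, and $3/\log2>4$. This verifies his Assumption 6.

Now fix a block, and absorb the distance term into the shocks. They remain independent, with uniformly bounded densities. The proof of Theorem 1 uses their distribution in only two further places, namely (11) and (12).

For (11), call a link *long* if its length exceeds one. A connected set of long links lies in a cube with two nodes on each side, so it has at most $d2^{d-1}$ links. Each link of unit length touches at most two maximal such sets. Thus, if $b>d2^{d-1}$, every cell contains at least $b/(1+d2^d)$ links of unit length. A constant $b$, independent of $n$, again makes each cell bad with probability at most $e^{-2}/K$.

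Inequality (12) now holds with $p=ce^{-6dj_n}\ge(\log n)^{-C}$. It is used once in Lemma C.3 and once in Lemma C.4. The conclusion of Theorem 1 therefore holds on each block whenever $\|\theta-\theta'\|\le cp^C\iota(m)$.

Take $m=2^{dj_n}/4$. By (3), this condition holds for $\|\theta-\theta'\|\le(\log n)^{-C}$ and large $n$. Selecting independently across blocks gives a total variation distance of at most $Cn\exp(-cK_0\log n)$, which is at most $1/n$ when $K_0$ is large. This proves (a). Part (b) follows from Lemma B.3. ∎
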